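# Exact Stability Thresholds for Outlier-rejecting Kalman Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual way to protect a Kalman filter from outliers is to discard each measurement whose normalised squared innovation exceeds a chi-square threshold $\gamma$. We determine exactly when this filter is stable for detectable linear systems with $k$ semisimple unit roots and otherwise stable dynamics. The long-run mean squared error is finite if and only if $\gamma>k+2+\sqrt{2k+4}$, and every other moment has an explicit threshold too. These thresholds depend neither on the remaining system parameters nor on the outlier rate, provided the noise has more than two moments. We find a different exact threshold for infinite-variance Student noise. On constant-velocity models, every gate below $24$ has infinite long-run mean squared error, even without outliers. Finally, we show that two weighted observation likelihood filters with bounded posterior influence have opposite long-run behaviour.

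## 1. Introduction

Kalman filters in navigation and tracking routinely test a measurement before using it. The standard test is the *validation gate*, which compares the normalised squared innovation with a chi-square quantile (Bar-Shalom & Fortmann, 1988). Gating is an instance of the weighted observation likelihood filter (WoLF) of Duran-Martin et al. (2024). They prove that suitable weights give a bounded posterior influence function (PIF), so that the latest measurement cannot move the posterior arbitrarily far.

A bounded PIF concerns one update, whereas a user needs to know whether the filter keeps following the state. The difficulty is feedback. A filter with a large error takes good measurements for outliers, rejects them, and drifts further. Its covariance grows in the meantime, which widens the gate. Whether such a *lock-out* ends quickly depends on a race between the error and the gate.

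Existing theory does not decide this race. Results on intermittent observations assume that losses are independent of the error (Sinopoli et al., 2004). Guarantees under persistent contamination concern other algorithms (Schick & Mitter, 1994; Chen et al., 2022). We know of no earlier necessary and sufficient stability condition for the gate. Appendix A discusses related work and the sources of our techniques.

In this paper we prove that:

(i) for first-order integrated systems, each error moment is finite exactly when $\gamma$ exceeds the largest zero of a Kummer function;

(ii) under infinite-variance noise, a different mechanism gives a different exact threshold;

(iii) for constant-velocity and higher-order models, the customary gates give infinite mean squared error;

(iv) thresholded WoLF is unstable for every threshold, while on a random walk both inverse multi-quadratic WoLF and a slowly widening gate keep all moments bounded.

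Section 2 defines the filters. Section 3 states the results, and Section 4 evaluates them on standard models. All proofs are in Appendix B.

## 2. Background: Gated filtering in SSMs

### 2.1 The model

We consider the state-space model (SSM)
$$\theta_t=F\theta_{t-1}+\xi_t,\qquad y_t=H\theta_t+v_t,$$
with $\theta_t\in\mathbb R^m$, $y_t\in\mathbb R^d$ and Gaussian $\theta_0$. Let $\mathcal F_t$ be the history of all variables up to time $t$. The noise $\xi_t\sim\mathcal N(0,Q)$, with $Q\succ0$, is independent of $\mathcal F_{t-1}$.

The model is **integrated of order $n\ge1$** if $(F,H)$ is detectable, the largest Jordan block of $F$ at the eigenvalue $1$ has size $n$, and all other eigenvalues lie in the open unit disc. Order one covers random walks and common-trend models with any stable components. Constant-velocity models have order two. The **isotropic random walk** has $F=H=I_d$, with $Q$ and the filter matrices $R,\Sigma_0$ below all multiples of $I_d$.

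We use two conditions on the measurement noise.

- **(N1)** There are $\delta,M>0$ such that $\mathbb E[|v_t|^{2+\delta}\mid\mathcal F_{t-1},\xi_t]\le M$.
- **(N2)** For each $\rho>0$, $\mathbb P(|v_t|\le\rho\mid\mathcal F_{t-1},\xi_t)$ is bounded below by a positive constant.

They hold for Gaussian noise and for Student noise with more than two degrees of freedom. They also hold when Gaussian noise is replaced, at independent random times of any rate below one, by adaptively chosen outliers that obey (N1).

### 2.2 The filters

Fix $R\succ0$, $\mu_0$ and $\Sigma_0\succ0$. The predict step and the innovation are
$$\mu_{t|t-1}=F\mu_{t-1},\qquad \Sigma_{t|t-1}=F\Sigma_{t-1}F^\top+Q,\qquad r_t=y_t-H\mu_{t|t-1}.$$
Put $S_t=H\Sigma_{t|t-1}H^\top+R$. Given a weight $w_t$, the WoLF update is
$$\Sigma_t^{-1}=\Sigma_{t|t-1}^{-1}+w_t^2H^\top R^{-1}H,\qquad \mu_t=\mu_{t|t-1}+w_t^2\Sigma_tH^\top R^{-1}r_t .$$

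The **gated filter** with threshold $\gamma>0$ accepts $y_t$ if $r_t^\top S_t^{-1}r_t\le\gamma$, and otherwise sets $w_t=0$. An accepted measurement may receive any $\mathcal F_t$-measurable weight in a fixed interval $[w_{\min},1]$, where $w_{\min}>0$. The **plain gate** gives it weight one.

We also consider two weights of Duran-Martin et al. (2024), with parameter $c_0>0$. **WoLF-TMD** uses $w_t=\mathbf 1\{r_t^\top R^{-1}r_t\le c_0\}$, and **WoLF-IMQ** uses $w_t^2=(1+|r_t|^2/c_0^2)^{-1}$.

### 2.3 Stability

Write $e_t=\theta_t-\mu_t$ and
$$J_{T,p}=\frac1T\sum_{t=1}^T\mathbb E|e_t|^p .$$
For $p>0$, a filter is **$p$-stable** if $\limsup_TJ_{T,p}<\infty$. It is **$0$-stable** if its error is bounded in probability on average, that is, if $\lim_{K\to\infty}\limsup_TT^{-1}\sum_{t\le T}\mathbb P(|e_t|>K)=0$.

## 3. The stability of gated filters

### 3.1 The critical gate

Let $\mathsf U$ be Kummer's function of the second kind. For $k\ge1$ and $p\ge0$, let $\gamma_{k,p}$ be the largest positive zero of
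$$z\mapsto\mathsf U\!\left(-1-\tfrac p2,\ \tfrac k2,\ \tfrac z2\right).$$
For even $p$ this function is a multiple of a Laguerre polynomial. In particular,
$$\gamma_{k,0}=k,\qquad \gamma_{k,2}=k+2+\sqrt{2k+4}.$$

**Theorem 3.1.** *Consider a model that is integrated of order one, in which the eigenvalue $1$ has multiplicity $k$. Assume (N1) and (N2). For every $p\ge0$,*
$$\text{the gated filter is }p\text{-stable}\iff\gamma>\gamma_{k,p}.$$
*If $p>0$ and $\gamma\le\gamma_{k,p}$, then $J_{T,p}\to\infty$.*

Thus a wide enough gate bounds error moments of any prescribed order, although the noise need have only $2+\delta$ moments. A narrow gate destroys moments even under correctly specified Gaussian noise.

The reason is that the error and the gate radius both grow like the square root of the length of a lock-out. The gate therefore gains a constant chance of catching the state only each time that length doubles. This produces a power law whose exponent depends on $\gamma$.

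### 3.2 Noise with infinite variance

With heavier tails, an outlier usually enters the widening gate before the true state does. The filter accepts it and becomes confident about the wrong location.

**Theorem 3.2.** *Consider the plain gate on the isotropic random walk. Let the $v_t$ be i.i.d. and independent of the state. Let their law be a mixture of a centred spherical Gaussian and, with weight in $(0,1]$, a centred spherical Student law with $\nu\in(0,2)$ degrees of freedom. Put*
$$\alpha=\frac{2\gamma(d+\nu)}{\gamma+d+2}-d .$$
*For $p>0$, the filter is $p$-stable if $p<\alpha$, and $J_{T,p}\to\infty$ if $p>\alpha$.*

### 3.3 Higher-order tracking models

Let $B_n=\int_0^1(1-u)^{n-1}u^{-1/2}\,du$.

**Theorem 3.3.**

*(a) Consider a model that is integrated of order $n\ge2$, under (N1) and (N2). The gated filter is not $p$-stable, and $J_{T,p}\to\infty$ if $p>0$, whenever*
$$\gamma<2(2n-1)B_n^2\left(\sqrt{1+p\,(n-\tfrac12)}-\tfrac12\right)^2 .$$
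*For $n=p=2$ the right-hand side is $24$.*

*(b) Consider the constant-velocity model $F=\begin{pmatrix}I&\Delta I\\0&I\end{pmatrix}$, $H=(I\ \ 0)$, with $\Delta>0$. Let $Q,R,\Sigma_0$ be multiples of the identity, and let $v_t\sim\mathcal N(0,R)$ be i.i.d. and independent of the state. For each $p$, the plain gate is $p$-stable for all sufficiently large $\gamma$.*

### 3.4 The choice of weighting function

All three filters in the next result have a bounded PIF.

**Proposition 3.4.** *Assume (N1) and (N2).*

*(a) On every integrated model and for every $c_0$, WoLF-TMD is not even $0$-stable.*

*(b) On the isotropic random walk, WoLF-IMQ is $p$-stable for every $c_0$ and $p$.*

*(c) Replace $\gamma$ by $\gamma+\log(1+a)$ after $a$ consecutive rejections. On every model that is integrated of order one, this filter is $p$-stable for every $\gamma>0$ and $p$.*

Unit roots form the boundary between two simpler regimes.

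**Proposition 3.5.** *If $F$ has spectral radius below one, every gated filter is $p$-stable for all $p$. If the spectral radius exceeds one, $H$ is injective and (N1) holds, then every gated filter almost surely accepts only finitely many measurements.*

## 4. Examples

The table compares our results with the customary chi-square gates. It involves no simulation. Every row except the Cauchy one holds for all noise satisfying (N1) and (N2).

| Model | 95% gate | 99% gate | Long-run mean squared error |
|---|---|---|---|
| Random walk, $d=1$ | 3.84 | 6.63 | finite iff $\gamma>3+\sqrt6\approx5.45$ |
| Random walk, $d=2$ | 5.99 | 9.21 | finite iff $\gamma>4+\sqrt8\approx6.83$ |
| Random walk, $d=3$ | 7.81 | 11.34 | finite iff $\gamma>5+\sqrt{10}\approx8.16$ |
| Random walk, $d=1$, Cauchy noise | 3.84 | 6.63 | finite if $\gamma>9$, infinite if $\gamma<9$ |
| Constant velocity, $d=2$ | 5.99 | 9.21 | infinite if $\gamma<24$ |
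| Constant acceleration, $d=2$ | 5.99 | 9.21 | infinite if $\gamma<43.2$ |

On the scalar random walk, the critical gate is about $2.33$ standard deviations. Heavier tails can help: the 95% gate is mean-square unstable under Gaussian noise, but stable under Student noise with $\nu=1.9$.

For planar constant-velocity tracking, even the 99.999% gate ($\gamma\approx23.03$) is mean-square unstable. The Student tracking experiment of Duran-Martin et al. (2024) has $\nu=2.01$, so Theorem 3.3(a) and Proposition 3.4(a) both apply to it.

## 5. Conclusion

We have found the exact stability region of the chi-square gate for first-order integrated systems. It is governed by the number of unit roots, which the usual rule for choosing a gate ignores. A bounded PIF does not distinguish stable weights from unstable ones.

For order $n\ge2$ we have bounds only, and we prove that wide gates suffice only for the constant-velocity model. The case $p=\alpha$ of Theorem 3.2 is open, as are systems with other eigenvalues on the unit circle. Our results concern long horizons, and the lock-outs behind a divergent moment may be rare in a short run.

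## References

- Aspandiiarov, S., Iasnogorodski, R., and Menshikov, M. Passage-time moments for nonnegative stochastic processes and an application to reflected random walks in a quadrant. *Ann. Probab.*, 1996.
- Aurzada, F. and Dereich, S. Universality of the asymptotics of the one-sided exit problem for integrated processes. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.
- Bar-Shalom, Y. and Fortmann, T. *Tracking and Data Association*. Academic Press, 1988.
- Breiman, L. First exit times from a square root boundary. *Fifth Berkeley Symposium*, 1967.
- Chen, S., Koehler, F., Moitra, A., and Yau, M. Kalman filtering with adversarial corruptions. *STOC*, 2022.
- Denisov, D. and Wachtel, V. Random walks in cones. *Ann. Probab.*, 2015.
- Duran-Martin, G., et al. Outlier-robust Kalman filtering through generalised Bayes. *ICML*, 2024.
- Lamperti, J. Criteria for stochastic processes II: passage-time moments. *J. Math. Anal. Appl.*, 1963.
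- Li, X. R. Tracking in clutter with strongest neighbor measurements, Part I. *IEEE Trans. Automat. Control*, 1998.
- Livieri, G. and Palmari, G. Proper-score observation-driven filters. arXiv:2608.02828, 2026.
- Mo, Y. and Sinopoli, B. Towards finding the critical value for Kalman filtering with intermittent observations. arXiv:1005.2442, 2010.
- Park, S. Y. and Sahai, A. Intermittent Kalman filtering: eigenvalue cycles and nonuniform sampling. arXiv:1308.6107, 2013.
- Schick, I. and Mitter, S. Robust recursive estimation in the presence of heavy-tailed observation noise. *Ann. Statist.*, 1994.
- *Selection-induced contraction of innovation statistics in gated Kalman filters*. arXiv:2512.18508, 2025.
- Sinai, Ya. G. Distribution of some functionals of the integral of a random walk. *Theoret. Math. Phys.*, 1992.
- Sinopoli, B., et al. Kalman filtering with intermittent observations. *IEEE Trans. Automat. Control*, 2004.
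- Uchiyama, K. Brownian first exit from and sojourn over one sided moving boundary and application. *Z. Wahrsch. Verw. Gebiete*, 1980.
- Yiu, H., Sánchez-Betancourt, L., Cartea, Á., and Duran-Martin, G. Doubly outlier-robust online infinite hidden Markov model. arXiv:2604.14322, 2026.

# Supplementary Materials

Appendix A reviews related work. Appendix B first develops common tools and then proves the results in the order stated.

## A. Background on related results and methods

**Filtering.** Critical probabilities for independent measurement losses are studied by Sinopoli et al. (2004), Mo & Sinopoli (2010) and Park & Sahai (2013). In that setting an integrated system tolerates every loss rate below one. Our thresholds therefore come entirely from the dependence between the losses and the error.

Chen et al. (2022) obtain guarantees under adversarial contamination by convex programming, and list innovation thresholding among the ad hoc methods. Yiu et al. (2026) extend the PIF analysis to hidden Markov models. Livieri & Palmari (2026) propagate a single outlier under a contraction assumption. The effect of one gating decision under a Gaussian predictive law is computed by Li (1998) and in arXiv:2512.18508. Widening a gate after rejections is an established engineering practice, for which Proposition 3.4(c) supplies a guarantee.

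**Techniques.** Confluent hypergeometric functions are known to govern Brownian passage times through square-root boundaries (Breiman, 1967; Uchiyama, 1980). Our power-type Lyapunov functions follow Lamperti (1963) and Aspandiiarov et al. (1996). Correcting a Brownian harmonic function by a lower-order term is familiar from random walks in cones (Denisov & Wachtel, 2015). The additional work here concerns the closed loop, which includes accepted outliers, hidden stable modes and adaptive noise.

## B. Proofs of theoretical results

Constants $c,C>0$ may change from line to line. They may depend on the model, the filter and $p$, but not on time or on the current state. Throughout, $\beta=1+p/2$ unless stated otherwise.

We use the Burkholder–Davis–Gundy inequality in the following form. For a centred Gaussian random walk $W$ started at zero, a stopping time $\tau$ and $q\ge1$,
$$\mathbb E\sup_{s\le\tau}|W_s|^{2q}\le C_q\,\mathbb E\tau^q. \tag{1}$$

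### B.1 Common tools

Suppose that $y_t$ is accepted. Put $\bar R=R/w_t^2$ and $\bar S=H\Sigma_{t|t-1}H^\top+\bar R$, so that $r_tr_t^\top\preceq\gamma\bar S$. The correction is $\zeta_t=\mu_t-\mu_{t|t-1}=\Sigma_{t|t-1}H^\top\bar S^{-1}r_t$, and the residual is $He_t+v_t=\bar R\bar S^{-1}r_t$. Hence
$$\zeta_t\zeta_t^\top\preceq\gamma\Sigma_{t|t-1},\qquad |He_t+v_t|^2\le\gamma\|\bar R\|,\qquad H\Sigma_tH^\top\preceq\bar R. \tag{2}$$
These bounds also hold for WoLF-TMD with $\gamma=c_0$, because $S_t\succeq R$.

Let $A_t(K)$ be the event that $y_{t-m+1},\dots,y_t$ are all accepted and $|e_t|\le K$. In an integrated model, $\|\Sigma_t\|\le C$ on this event. Indeed, the stable block of $\Sigma_t$ is always bounded, since updates decrease the covariance. The unit-root block is observable by detectability, so $m$ consecutive measurements give a linear estimator of it with bounded nominal covariance. The Kalman covariance is no larger.

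Under (N1), let $E$ be an event determined by $\mathcal F_t$ and the future process noise. For numbers $\ell_s$ with $\ell_s^{2+\delta}>M$,
$$\mathbb P\big(E,\ |v_{t+s}|\le\ell_s\text{ for all }s\ge1\mid\mathcal F_t\big)\ge\mathbb P(E\mid\mathcal F_t)\prod_{s\ge1}\big(1-M\ell_s^{-2-\delta}\big). \tag{3}$$
To see this, note that the martingale $\mathbb P(E\mid\mathcal F_{t+s})$ is determined by $\mathcal F_{t+s-1}$ and $\xi_{t+s}$. Multiply it by the indicator of the first $s$ constraints and apply Markov's inequality to $v_{t+s}$. Induction on $s$ gives (3).

**Lemma B.1.** *Consider a gated filter or WoLF-TMD on an integrated model, under (N2). Suppose that for each $K$ there are numbers $D_j\to\infty$ such that, on $A_t(K)$,*
$$\mathbb E\Big[\sum_{s=1}^j|e_{t+s}|^p\,\mathbf 1\{\text{none of }A_{t+1}(K),\dots,A_{t+s}(K)\text{ occurs}\}\ \Big|\ \mathcal F_t\Big]\ge D_j,$$
*where $|e|^0=1$. Then the filter is not $p$-stable, and $J_{T,p}\to\infty$ if $p>0$.*

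*Proof.* Otherwise there is a sequence of horizons $T$ along which $J_{T,p}$ is bounded and the time-averaged laws of $e_t$ are tight. Call a sequence of events *frequent* if its time-averaged probability has positive lower limit along these horizons.

We claim that for each $i$ there is $K_i$ such that the events "the last $i$ measurements were accepted and $|e_t|\le K_i$" are frequent. For $i=0$ this follows from tightness. If $|e_t|\le K_i$, then $Fe_t+\xi_{t+1}$ and $v_{t+1}$ are small enough to force acceptance with probability at least $c$. Runs of $i+1$ acceptances are therefore frequent, and tightness supplies $K_{i+1}$.

Take $K=K_m$. Each time index is counted in the displayed sum for at most one $t$ at which $A_t(K)$ occurs. Hence
$$J_{T,p}\ge D_j\,T^{-1}\sum_{t\le T-j}\mathbb P(A_t(K)).$$
Letting $T\to\infty$ and then $j\to\infty$ gives a contradiction. ∎

For $(x,a)\in\mathbb R^k\times[0,\infty)$, write
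$$N=|x|^2+a,\qquad \mathcal L=\partial_a+\tfrac12\textstyle\sum_i\partial_{x_i}^2 .$$
Call $V$ **regular of degree $\beta>0$** if it is smooth away from $(0,0)$, up to and including $a=0$, and if $V(\lambda x,\lambda^2a)=\lambda^{2\beta}V(x,a)$ for $\lambda>0$. Homogeneity gives $|\partial_x^i\partial_a^jV|\le CN^{\beta-i/2-j}$.

Let $\xi\sim\mathcal N(0,I_k)$. Taylor's formula on $\{|\xi|\le\sqrt N/2\}$ and a Gaussian tail bound on the complement give, for $N\ge1$,
$$\mathbb EV(x+\xi,a+1)-V(x,a)=\mathcal LV(x,a)+O(N^{\beta-3/2}). \tag{4}$$

For any $\beta>0$, define
$$\psi_\beta(z)=2^\beta\,\mathsf U(-\beta,k/2,z/2),\qquad h_\beta(x,a)=a^\beta\psi_\beta(|x|^2/a).$$
Let $z_\beta$ be the largest positive zero of $\psi_\beta$, or $0$ if there is none.

**Lemma B.2.**

*(a) On $\{x\ne0\}$, the function $h_\beta$ is smooth up to $a=0$, with $h_\beta(x,0)=|x|^{2\beta}$ and $\mathcal Lh_\beta=0$.*

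*(b) We have $z_1=k$, and $z_\beta\to k$ as $\beta\downarrow1$. If $\beta\ge1$ and $0<\beta'<\beta$, then $z_{\beta'}<z_\beta$.*

*(c) If $\beta>0$ and $\gamma_0>z_\beta$, there is a regular $V$ of degree $\beta$ with $V\ge cN^\beta$ everywhere and $\mathcal LV\le-cN^{\beta-1}$ on $\{|x|^2\ge\gamma_0a\}$.*

*Proof.* (a) We use the standard identities
$$z^{\lambda}\mathsf U(\lambda,b,z)=\frac1{\Gamma(\lambda)}\int_0^\infty e^{-t}t^{\lambda-1}(1+t/z)^{b-\lambda-1}dt\qquad(\lambda>0),$$
$$\mathsf U(\lambda-1,b,z)=(\lambda-b+z)\,\mathsf U(\lambda,b,z)-z\,\partial_z\mathsf U(\lambda,b,z).$$
They show that $z^{-\beta}\psi_\beta(z)$ is smooth in $1/z\in[0,\infty)$, is jointly continuous in $(\beta,1/z)$, and equals $1$ at $1/z=0$. Kummer's equation reads
$$2z\psi_\beta''+(k-z)\psi_\beta'+\beta\psi_\beta=0,$$
which is the equation $\mathcal Lh_\beta=0$.

(b) We have $\psi_1(z)=z-k$. Suppose that $z_{\beta'}>0$ and $z_\beta\le z_{\beta'}$ for some $\beta>\beta'$. The function
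$$\mathcal W=2z^{k/2}e^{-z/2}\big(\psi_\beta\psi_{\beta'}'-\psi_{\beta'}\psi_\beta'\big)$$
is nonnegative at $z_{\beta'}$ and tends to $0$ at infinity. Its derivative $(\beta-\beta')z^{k/2-1}e^{-z/2}\psi_\beta\psi_{\beta'}$ is positive in between, which is impossible. This gives $z_\beta>k$ for $\beta>1$, and then the stated monotonicity. The limit follows from the joint continuity in (a).

(c) Direct calculation gives
$$\mathcal LN^\beta=\beta N^{\beta-1}\{1+k+2(\beta-1)|x|^2/N\}\ge cN^{\beta-1}.$$
Choose $\gamma_1\in(z_\beta,\gamma_0)$. For small $\eta>0$, we have $h_\beta-\eta N^\beta\ge cN^\beta$ on $\{|x|^2\ge\gamma_1a\}$. Let $\chi\in[0,1]$ be a smooth function of $|x|^2/N$ that equals $1$ on $\{|x|^2\ge\gamma_0a\}$ and $0$ on $\{|x|^2\le\gamma_1a\}$. Take $V=\chi\,(h_\beta-\eta N^\beta)+(1-\chi)N^\beta$. ∎

Thus $\gamma_{k,p}=z_{1+p/2}$ exists. The value of $\gamma_{k,2}$ follows from $\psi_2(z)=z^2-2(k+2)z+k(k+2)$.

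### B.2 Proof of Theorem 3.1

Choose coordinates in which $F=\operatorname{diag}(I_k,F_2)$, $\|F_2\|<1$, and the upper-left block of $Q$ is $I_k$. Write $e_t=(x_t,u_t)$, $\xi_t=(\xi_t^x,\xi_t^u)$ and $H=(H_1\ H_2)$. By detectability, $H_1$ has a left inverse $H_1^\dagger$.

Let $a_t$ be the time since the last acceptance, with $a_0=0$. The predicted quantities are
$$x_t^-=x_{t-1}+\xi_t^x,\qquad u_t^-=F_2u_{t-1}+\xi_t^u,\qquad a_t^-=a_{t-1}+1 .$$
In the next two lemmas, the threshold $\gamma_t$ at time $t$ is either $\gamma$ or $\gamma+\log a_t^-$.

**Lemma B.3.** *If $y_t$ is accepted, then*
$$|x_t^-|\le\sqrt{\gamma_t(a_t^-+C)}+C(|u_t^-|+|v_t|), \tag{5}$$
$$|u_t-u_t^-|\le C\sqrt{\gamma_t},\qquad |x_t-x_t^-|\le C\sqrt{\gamma_ta_t^-},\qquad |x_t|\le C(\sqrt{\gamma_t}+|u_t^-|+|v_t|). \tag{6}$$
*Whether or not $y_t$ is accepted, for $a_t^->C$,*
$$(r_t^\top S_t^{-1}r_t)^{1/2}\le\frac{|x_{t-1}|}{\sqrt{a_t^--C}}+C(|\xi^x_t|+|u_t^-|+|v_t|). \tag{7}$$

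*Proof.* The stable block of the covariance is bounded. Every vector $e=(x,u)$ satisfies $x=H_1^\dagger(He-H_2u)$. The last inequality in (2) therefore bounds all of $\Sigma_t$ after an acceptance. Iterating the predict step gives
$$\Sigma_{t|t-1}=\operatorname{diag}(a_t^-I_k,0)+O(1),\qquad S_t=a_t^-H_1H_1^\top+O(1).$$
Now (6) follows from (2). For (5), use $H_1^\dagger r_t=x_t^-+H_1^\dagger(H_2u_t^-+v_t)$ and $r_tr_t^\top\preceq\gamma_tS_t$.

Since $S_t\succeq R$, the block of $S_t$ on the orthogonal complement of the range of $H_1$ is bounded below. The off-diagonal block is bounded. Taking a Schur complement gives $S_t\succeq(a_t^--C)H_1H_1^\top$. Together with $S_t\succeq R$ and the triangle inequality, this proves (7). ∎

**Lemma B.4.** *Let $p>0$. The filter is $p$-stable if $\gamma_t=\gamma>z_\beta$, and also if $\gamma_t=\gamma+\log a_t^-$.*

*Proof.* Choose $\gamma_0>z_\beta$, with $\gamma_0<\gamma$ in the first case. Take $V$ from Lemma B.2(c), put $q=4\beta+3$, and define
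$$\Phi=V(x,a)+\eta N^{\beta-1}|u|,\qquad \Psi=\Phi+|u|^q,$$
with $\eta>0$ chosen below. Condition on $\mathcal F_{t-1}$ and let $(x,a,u)$ be the state at time $t-1$. We prove that
$$\mathbb E\Psi_t-\Psi_{t-1}\le-c\,(N^{\beta-1}+|u|^q)+C. \tag{8}$$
Summing (8) proves the lemma, because $\Psi\ge0$ and $|x|^p\le N^{\beta-1}$.

We have $\gamma_t\le C\log(2+N)$. By (6),
$$\mathbb E|u_t|^q\le(1-c)|u|^q+C\log^{q/2}(2+N),\qquad N_t\le C\gamma_t(1+N+|\xi_t|^2). \tag{9}$$
Fix any $N_0$. If $N\le N_0$ or $|u|\ge N^{1/4}$, these bounds give $\mathbb E\Phi_t\le C(1+|u|)^{4\beta+2}$, and (8) follows from the choice of $q$. We may therefore assume that $N$ is large and $|u|<N^{1/4}$. By (9), it suffices to show that $\Phi$ has drift at most $-cN^{\beta-1}$.

*Predict step.* By (4), Cauchy–Schwarz and $\|F_2\|<1$, the expected change in $\Phi$ is at most
$$\mathcal LV+\eta N^{\beta-1}(C-c|u|)+o(N^{\beta-1}).$$
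This is always at most $CN^{\beta-1}$. For small $\eta$, it is at most $-cN^{\beta-1}$ when $|x|^2\ge\gamma_0a$. For large $K$, the same holds whenever $|u|\ge K$.

*Update step.* Let $\mathcal E=\{|\xi_t|\le N^{1/4},\ |v_t|\le\eta_1\sqrt N\}$. On $\mathcal E$, the predicted value of $\Phi$ is at least $cN^\beta$. By (6), an acceptance on $\mathcal E$ leaves $\Phi_t\le(C\eta_1)^{2\beta}N^\beta+o(N^\beta)$. For small $\eta_1$, it thus lowers $\Phi$ by at least $cN^\beta$.

On the complement, (6), (9) and (N1) give
$$\mathbb E[\Phi_t;\mathcal E^c]\le C(\log N)^{\beta+1}N^{\beta-1-\delta/2}.$$
A rejection changes nothing. The update therefore contributes at most
$$-cN^\beta\,\mathbb P(\mathcal E,\ y_t\text{ accepted})+o(N^{\beta-1}).$$

This settles every case except $|x|^2<\gamma_0a$ with $|u|<K$. There $a$ is large. By (7), acceptance occurs whenever $|\xi_t^x|$, $|u_t^-|$ and $|v_t|$ are below a small constant. That event lies in $\mathcal E$, and it has probability at least $c$ by $Q\succ0$ and (N2). The update then contributes at most $-cN^\beta$, which dominates the predict step. ∎

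**Lemma B.5.** *If $p\ge0$ and $\gamma\le z_\beta$, the hypothesis of Lemma B.1 holds.*

*Proof.* Choose $\kappa\in(0,1/8)$ with $(2+\delta)(\frac12-2\kappa)>1$. By Lemma B.2(b,c), there is a regular $\tilde V\ge cN^{\beta-\kappa}$ of degree $\beta-\kappa$ with $\mathcal L\tilde V\le-cN^{\beta-\kappa-1}$ on the cone $\{|x|^2\ge z_\beta a\}$.

The zero $z_\beta$ is simple, so $\psi_\beta$ is negative just to its left. Multiplying $h_\beta$ by a cutoff gives a regular $\hat h$ that equals $h_\beta$ on the cone and is nonpositive elsewhere. Put $V=\hat h-\tilde V$.

The set $\{V>0\}$ lies inside the cone. On this set,
$$cN^{\beta-\kappa}\le\hat h\le CN^{\beta-1/2}\big(|x|-\sqrt{z_\beta a}\big),$$
because $\hat h$ vanishes on the boundary of the cone. Therefore
$$V>0\ \Longrightarrow\ \mathcal LV\ge cN^{\beta-\kappa-1}\ \text{ and }\ |x|\ge\sqrt{z_\beta a}+ca^{1/2-\kappa}. \tag{10}$$

*A long-lived random walk.* Let $b_0$ be large and $b_s=b_0+s$. Let $X_0$ be uniform on the shell $\mathcal S=\{4z_\beta b_0\le|x|^2\le9z_\beta b_0\}$, on which $V(\cdot,b_0)>0$. For i.i.d. $\xi_s\sim\mathcal N(0,Q)$, put $X_s=X_{s-1}+\xi_s^x$. Let $\tau$ be the first $s\ge1$ at which $V(X_s,b_s)\le0$ or $|\xi_s|>b_s^{1/4}$.

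Set $M_s=V(X_s,b_s)\mathbf 1\{\tau>s\}$. On $\{\tau>s\}$, we have $b_s\le N\le Cb_s^3$. There (4) and (10) give
$$\mathbb E[M_{s+1}\mid X_0,\xi_{1:s}]-M_s\ge cN^{\beta-\kappa-1}-CN^{\beta-3/2}-CN^\beta e^{-c\sqrt{b_s}}\ge0 .$$
Hence $\mathbb EM_s\ge\mathbb EM_0>0$. If $\mathbb E\tau^\beta$ were finite, then (1) would make $\sup_sM_s$ integrable, and dominated convergence would give $\mathbb EM_s\to0$. So $\mathbb E\tau^\beta=\infty$, that is,
$$\sum_ss^{p/2}\,\mathbb P(\tau>s)=\infty. \tag{11}$$

*Transfer to the filter.* On $A_t(K)$, the conditional law of $(x^-_{t+1},u^-_{t+1})$ dominates a constant multiple of the uniform law on $\mathcal S\times\{|u|\le1\}$. Start the walk there and drive it with the subsequent process noise. By (3), imposing $|v_{t+1+s}|\le b_s^{1/2-2\kappa}$ for all $s\ge0$ costs only a constant factor in probability.

Suppose that $s<\tau$ and that $y_{t+1},\dots,y_{t+s}$ were rejected. Then
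$$x^-_{t+1+s}=X_s,\qquad a^-_{t+1+s}\le b_s,\qquad |u^-_{t+1+s}|\le Cb_s^{1/4}.$$
For large $b_0$, (10) contradicts (5), so $y_{t+1+s}$ is rejected too.

Thus, with conditional probability at least $c\,\mathbb P(\tau>s)$, the next $s+1$ measurements are rejected and $|e_{t+1+s}|\ge\sqrt s$. By (11), we may take $D_j=c\sum_{s<j}s^{p/2}\,\mathbb P(\tau>s)$. ∎

**Proof of Theorem 3.1.** Necessity and divergence follow from Lemmas B.1 and B.5. Sufficiency for $p>0$ is Lemma B.4. If $\gamma>k$, then Lemma B.2(b) gives $p$-stability for some $p>0$, and hence $0$-stability. ∎

### B.3 Proof of Theorem 3.2

Rescale so that $Q=I$ and $R=\sigma^2I$. In this subsection $x$ is the error, $aI$ is the filter covariance, and $s=a/|x|^2$. The predict step maps $(x,a)$ to $(x+\xi,a+1)$, so (4) applies.

**One update.** At a predicted state $(x,a)$, put $S=a+\sigma^2$ and $g=a/S$. Let $f$ be the noise density. The innovation has density $f(r-x)$ and is accepted if $|r|^2\le\gamma S$. Call this probability $\pi$. Acceptance leads to the state $(x-gr,\,g\sigma^2)$.

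For small $s$ and large $|x|$, uniformly over the gate,
$$\frac{f(r-x)}{f(x)}=1+(d+\nu)\frac{x^\top r}{|x|^2}+O\!\left(\frac S{|x|^2}\right).$$
The uniform law on the gate has covariance $\gamma S I/(d+2)$. Conditionally on acceptance, therefore,
$$\mathbb Er=\frac{(d+\nu)\gamma S}{d+2}\frac x{|x|^2}+O\!\left(\frac{S^{3/2}}{|x|^2}\right),\qquad \mathbb Err^\top=\frac{\gamma S}{d+2}I+O\!\left(\frac{S^{3/2}}{|x|}\right). \tag{12}$$
We have $gS=a$ and $g^2S=a+O(1)$. Taylor's formula then gives
$$\mathbb E\big[|x-gr|^{2\beta}\mid\text{accept}\big]=|x|^{2\beta}\big\{1+b_0s+O(s^{3/2}+|x|^{-2})\big\},\qquad b_0=\frac{\beta\gamma(p-d-2\nu)}{d+2}. \tag{13}$$
In this range $\pi\le C|x|^{-\nu}$. If instead $s$ is bounded below, the gate has volume at least $cN^{d/2}$, and $f(r-x)\ge cN^{-(d+\nu)/2}$ on it. Then $\pi\ge cN^{-\nu/2}$.

**A test function.** Put $b_1=-\beta(p+d)$. The sign of $b_1-b_0$ is the sign of $\alpha-p$, which we denote by $\iota\in\{\pm1\}$. Choose $b$ strictly between $b_0$ and $b_1$, then a small $s_1$, then a large $\Lambda$. Let $\chi(s)\in[0,1]$ be smooth, equal to $0$ for $s\le s_1$ and to $1$ for $s\ge2s_1$. Define the regular function
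$$V=(1-\chi)\,|x|^{2\beta}(1+bs)+\iota\Lambda\chi N^\beta .$$
We claim that, for $N_{t-1}\ge N_0$ with $N_0$ large,
$$\iota\,\mathbb E[V_t-V_{t-1}\mid\mathcal F_{t-1}]\le-cN_{t-1}^{\beta-1}. \tag{14}$$

For $s\le s_1$, we have $\mathcal LV=|x|^{2\beta-2}(b-b_1+O(s))$. The predict step therefore contributes at most $-cN^{\beta-1}$ to the left side of (14) there. Elsewhere it contributes $O(N^{\beta-1})$.

After an acceptance, $V=|x-gr|^{2\beta}+O(N^{\beta-1})$, where $|x-gr|\le C\sqrt N$. For $s\le2s_1$, we have $\iota V\ge\iota|x|^{2\beta}(1+bs)$. By (13), the update then contributes at most $\pi|x|^{2\beta}(-cs+C|x|^{-2})$. For $s\ge2s_1$, it contributes at most $-\pi N^\beta$, by the choice of $\Lambda$.

So the update always contributes at most $o(N^{\beta-1})$, and at most $-cN^{\beta-\nu/2}$ when $s\ge s_1/2$. A state with $s\ge s_1$ still has $s\ge s_1/2$ after prediction, with probability tending to one. Since $\nu<2$, this proves (14).

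**The case $p<\alpha$.** Here $V\ge0$, and its drift is bounded on $\{N\le N_0\}$. Summing (14) proves $p$-stability.

**The case $p>\alpha$.** Here $V\le2|x|^{2\beta}$, and $V>0$ implies $s<2s_1$. Fix $K$. Choose $V_*>0$ so that $V>V_*$ implies $|x|>K$ and $N>N_0$. From $A_t(K)$, one step leads with probability at least $c$ into a fixed bounded subset of $\{V\ge V_*+1\}$. Start there. Let $\tau$ be the first time that $V\le V_*$, and let $\tau_L$ be the first time that $|x|\ge L$, for large $L$.

Before $\tau\wedge\tau_L$, a step driven by $\xi$ ends within $2L$ of $\xi$. If $|\xi|\le4L$, it ends with $|x|\le6L$. If $|\xi|>4L$, it ends with $2L\le|x|\le2|\xi|$ and $s\le s_1$, which forces $\tau_L<\tau$. Hence $\tau\wedge\tau_L$ has a geometric tail, uniformly in the starting point.

Since $\mathbb E[|\xi|^{2\beta}\mid|\xi|>4L]\le CL^{2\beta}$, we also obtain
$$\mathbb E[|x_{\tau_L}|^{2\beta};\tau_L<\tau]\le CL^{2\beta}\,\mathbb P(\tau_L<\tau).$$
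By (14), $V$ is a submartingale up to $\tau$. Optional stopping gives
$$\mathbb P(\tau_L<\tau)\ge cL^{-p-2}. \tag{15}$$

On this event, put $\ell=|x_{\tau_L}|$, so that $a_{\tau_L}\le2s_1\ell^2$. Run the filter for $\lfloor s_1\ell^2\rfloor$ more steps. Stop at the first predict or update step after which the error has moved by $\ell/2$.

The predicted variances $a$ at accepted times sum to at most $Cs_1\ell^2$. Given acceptance, a correction has squared length at most $\gamma a$, and by (12) its mean has length at most $Ca/\ell$. The displacement is thus a martingale of variance at most $Cs_1\ell^2$, plus a term of length at most $Cs_1\ell$. These constants do not depend on $s_1$. For small $s_1$, Doob's inequality shows that $|x|\ge L/2$ throughout, with probability at least $1/2$.

Take $L=2^i$ and use $|x|^p\ge c\sum_i2^{ip}\mathbf 1\{|x|\ge2^{i-1}\}$. By (15), each large $i$ adds at least a fixed positive constant to the expected sum in Lemma B.1, once $j$ is large enough in terms of $i$. The geometric tail makes this uniform in the starting point. Hence $D_j\to\infty$, and Lemma B.1 applies. ∎

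### B.4 Proof of Theorem 3.3

**Part (a).** We use two published facts about a standard Brownian motion $W$. First (Sinai, 1992), for $L\ge1$,
$$\mathbb P\Big(\int_0^sW_u\,du\ge-1\ \text{ for all }s\le L\Big)\ge cL^{-1/4}.$$
Second (Aurzada & Dereich, 2013), let $E$ be a measurable set of paths, and let $h$ be a Cameron–Martin shift with $\|h\|^2=\int\dot h^2$. Then
$$\sqrt{-\log\mathbb P(W-h\in E)}\le\sqrt{-\log\mathbb P(W\in E)}+\|h\|/\sqrt2 .$$

Let $\Pi$ be the spectral projection of $F$ at $1$. The range of $(F-I)^{n-1}\Pi$ is a nonzero subspace of $\ker(F-I)$, on which $H$ is injective. So there are vectors $\ell,g$ with
$$\ell^\top HF^j=j^{n-1}g^\top+O((1+j)^{n-2}),\qquad g^\top Qg=1 .$$
As $z$ runs over the range of $\Pi$, the polynomials $s\mapsto\ell^\top HF^{s-1}z$ form a vector space. It is closed under differencing and contains a polynomial of degree $n-1$. We can therefore fix $z$ with $\ell^\top HF^{s-1}z=s^{n-1}$.

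Condition on $A_t(K)$ and relabel $t$ as $0$. As long as all earlier measurements are rejected,
$$r_s=HF^se_0+\sum_{j\le s}HF^{s-j}\xi_j+v_s,\qquad \ell^\top S_s\ell\le\frac{s^{2n-1}}{2n-1}+Cs^{2n-2}.$$
Hence $y_s$ is rejected if
$$\ell^\top r_s>\sqrt{\gamma/(2n-1)}\;s^{n-1/2}+Cs^{n-1}. \tag{16}$$
By the hypothesis on $\gamma$, we can choose $\lambda,\eta>0$ with
$$\lambda B_n=\sqrt{\gamma/(2n-1)}+2\eta,\qquad \omega:=\big(\tfrac12+\lambda/\sqrt2\big)^2<1+p\,(n-\tfrac12).$$

Let $L$ be large and $s_0=\lceil(\log L)^{3/4}\rceil$. Realise the $\xi_j$ as increments of a Brownian motion with covariance $Q$, and let $W$ be its inner product with $g$. Consider four events.

1. $|\xi_1-3\lambda\sqrt{s_0}\,z|\le1/s_0$, and $|\xi_j|\le1/s_0$ for $2\le j\le s_0$. This has probability $e^{-O(s_0\log s_0)}=L^{-o(1)}$. On it, $e_0$ and $\xi_1,\dots,\xi_{s_0}$ contribute at least $(3\lambda\sqrt{s_0}-C)s^{n-1}$ to $\ell^\top r_s$, for every $s\ge1$.

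2. $\int_{s_0}^s(s-u)(dW_u-\lambda u^{-1/2}du)\ge-1$ for all real $s\in[s_0,L]$. The shift has squared norm at most $\lambda^2\log L$, so this has probability at least $L^{-\omega-o(1)}$. Integrating $n-2$ times shows that, on it,
$$\int_{s_0}^s(s-u)^{n-1}dW_u\ge\lambda B_ns^{n-1/2}-(2\lambda\sqrt{s_0}+C)s^{n-1}.$$

3. For all integers $s>s_0$, the last integral differs from $\sum_{s_0<j\le s}\ell^\top HF^{s-j}\xi_j$ by at most $\eta s^{n-1/2}$. The difference is centred Gaussian with variance $O(s^{2n-3})$. This event therefore fails with probability $O(e^{-cs_0^2})$, which decays faster than every power of $L$.

4. $|v_s|\le Cs$ for all $s\ge1$.

The first event is independent of the next two. By (3), all four occur with probability at least $L^{-\omega-o(1)}$. On their intersection, for $1\le s\le L$,
$$\ell^\top r_s\ge(\lambda B_n-\eta)s^{n-1/2}+(\lambda\sqrt{s_0}-C)s^{n-1}.$$
For $s\le s_0$ we have used $B_n\le2$. So (16) holds for all $s\le L$, and $|e_L|\ge cL^{n-1/2}$. Since $\sum_LL^{p(n-1/2)-\omega-o(1)}=\infty$, Lemma B.1 applies.

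**Part (b).** We may assume that $p>0$. In this part, constants are independent of $\gamma$. Rescale the velocity so that $\Delta=1$, $Q=\operatorname{diag}(q_1I,q_2I)$ and $R=\sigma^2I$.

The blocks of the covariance are scalar multiples $P_{xx},P_{xu},P_{uu}$ of $I$. Both filter steps preserve $P_{xu}\ge0$. After an acceptance, $P_{xx}\le\sigma^2$. Also $P_{uu}\ge q_2$, because $\Sigma_t^{-1}\preceq Q^{-1}+H^\top R^{-1}H$.

Start at an acceptance with position and velocity errors $(x,u)$. Let $\tau$ be the time until the next acceptance. Its innovation variance $S$ and its velocity gain $g/\tau$ satisfy
$$S=\sigma^2+P_{xx}+q_1\tau+2\tau P_{xu}+\tau^2(P_{uu}-q_2)+q_2\sum_{j\le\tau}j^2,$$
$$gS=\tau P_{xu}+\tau^2(P_{uu}-q_2)+q_2\tau\sum_{j\le\tau}j .$$
Comparing terms gives $c\le g\le3/2$. Hence $|1-g|\le\varrho$ for some fixed $\varrho\in[\frac12,1)$.

For $s\le\tau$, the innovation is $x+su+X_s$, where
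$$X_s=\sum_{j\le s}\big(\xi_j^x+(s-j)\xi_j^u\big)+v_s .$$
Put $Z=\max_{s\le\tau}|\sum_{j\le s}(\xi_j,v_j)|$, so that $|X_s|\le CsZ$. The new velocity error is $u+\sum_{j\le\tau}\xi_j^u-g(x+\tau u+X_\tau)/\tau$. By (2), the new position error has length at most $\sigma\sqrt\gamma+2Z$. The quantity $Y=|u|+3|x|$ therefore has a new value
$$Y'\le\varrho Y+CZ+C\sqrt\gamma. \tag{17}$$

At lag $s$, the innovation variance is at least $cs^3$. Put $s_0=1+\lceil CY^2/\gamma\rceil$ and $s_i=4^is_0$. Then $\tau>s_i$ implies $|X_{s_i}|^2/s_i^3\ge c\gamma$.

The Gaussian vectors $X_{s_i}/s_i^{3/2}$ have cross-covariances of norm at most $C2^{-|i-j|}$. Their joint covariance thus has bounded operator norm, and
$$\mathbb P(\tau>s_{i-1})\le\mathbb P(\chi^2_{di}\ge c\gamma i)\le2^{di/2}e^{-c\gamma i/4}.$$
Let $q=2p+2$. For large $\gamma$, this gives $\mathbb E\tau^q\le2s_0^q$. By (1), $\|Z\|_{2q}\le C(1+Y/\sqrt\gamma)$. For large $\gamma$, (17) now gives, conditionally on the starting state,
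$$\|Y'\|_{2q}\le\tfrac{1+\varrho}2\,Y+C\sqrt\gamma .$$

The first gap obeys the same tail bound and has $0\le g\le2$. So $Y$ has uniformly bounded $2q$-th moments at successive acceptances. A gap contributes at most $C\tau^{p+1}(Y+Z)^p$ to $\sum_t|e_t|^p$, and this has bounded mean by Cauchy–Schwarz. At most $T+1$ gaps meet $[0,T]$, which proves $p$-stability. ∎

### B.5 Proofs of Propositions 3.4 and 3.5

**Proof of Proposition 3.4.** (a) WoLF-TMD accepts only when $|r_t|\le C$. For order one, (5) is then replaced by $|x_t^-|\le C(1+|u_t^-|+|v_t|)$, and the proof of Lemma B.5 applies with $p=0$. For higher orders, (16) with $\gamma=0$ forces rejection, and the proof of Theorem 3.3(a) applies with $\gamma=p=0$.

(b) Use the notation of Appendix B.3, with $p>0$. Fix $b>p+d$ and put
$$V=\big(|x|^4-2ba|x|^2+2b^2a^2\big)^{\beta/2}.$$
This function is regular, and $V\ge cN^\beta$. At $a=0$, we have $\mathcal LV=\beta(p+d-b)|x|^{2\beta-2}$. The predict step therefore has drift at most $-cN^{\beta-1}$ when $s$ is small, and $O(N^{\beta-1})$ otherwise.

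The quadratic form $4|x|^4-6ba|x|^2+4b^2a^2$ in $(|x|^2,a)$ is positive definite. Differentiating along rays therefore gives
$$V\big((1-g)x,(1-g)a\big)\le(1-cg)V(x,a),\qquad 0\le g\le1 .$$
At a predicted state, $a\ge1$. The update leads to $((1-g)x-gv,\,(1-g)a)$, where
$$g=\frac a{a+\sigma^2+\sigma^2|r|^2/c_0^2}.$$

If $|v|\le\eta\sqrt N$ with $\eta$ small, then $g\ge ca/N$. In that case $V$ changes by at most $(-c+C\eta)gN^\beta\le-caN^{\beta-1}$. In every case $|gr|\le C\sqrt a$, so $V$ changes by at most $C\sqrt a\,N^{\beta-1/2}$. By (N1), $\mathbb P(|v|>\eta\sqrt N)=o(1/N)$.

For large $N$, the update thus has drift at most $-caN^{\beta-1}$. This dominates the predict step when $s$ is bounded below. The total drift is at most $-cN^{\beta-1}+C$, and summing proves $p$-stability.

(c) This is the second case of Lemma B.4. ∎

**Proof of Proposition 3.5.** If $F$ is stable, the covariances are bounded. By (2), the corrections are bounded, and hence so is $\mu_t$. The state $\theta_t$ has bounded moments of all orders.

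Now let $\ell^*F=\lambda\ell^*$ with $|\lambda|>1$ and $\ell\neq0$, and let $H^\dagger$ be a left inverse of $H$. After an acceptance at time $t$, (2) bounds $\Sigma_t$. During the following lock-out, acceptance at lag $s$ therefore requires $|\ell^*H^\dagger r_{t+s}|\le C|\lambda|^s$. On the other hand,
$$\lambda^{-s}\ell^*H^\dagger r_{t+s}=\ell^*e_t+\sum_{j\le s}\lambda^{-j}\ell^*\xi_{t+j}+\lambda^{-s}\ell^*H^\dagger v_{t+s}.$$
By symmetry of $\xi_{t+1}$, the quantity $|\ell^*e_t+\lambda^{-1}\ell^*\xi_{t+1}|$ exceeds any fixed level with probability bounded below, uniformly in $e_t$. The sum over $j\ge2$ converges absolutely almost surely and is independent of this event. By (3) with $\ell_s=C|\lambda|^s$, we can keep the last term bounded at the cost of a constant factor.

Each acceptance is therefore the last one with conditional probability at least $c$. The number of acceptances is almost surely finite. ∎
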